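\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Condition}[Theorem]{Condition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tl}{\underline{t}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Ideas have the shape of trees]{Ideas have the shape of trees: the hidden layers of idea registration at vanishing regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

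\begin{abstract}
We determine the hidden layers of globally trained kernel ResNets, and of their infinite depth limit (idea registration), as the penalty on the residual blocks vanishes. For radial kernels such as the Gaussian and a linear readout, the rescaled trajectories of the data converge to a tree. Data points gather into clusters, which split at finitely many depths, along orthogonal directions, and never meet again. The tree solves a finite-dimensional problem over ultrametric matrices in which only the labels appear. For generic linearly independent labels it is unique up to an orthogonal map, so networks trained on unrelated inputs learn the same representation at every depth. For a balanced taxonomy, the branching depths are proportional to the entries of the cube root of the Gram matrix of the labels. For weakly correlated labels, the network performs optimal least squares hierarchical clustering. The classification results hold for any sample size, including the population limit. As a consequence of the analysis, computing the geodesic distance of landmark matching is NP-hard when the dimension is part of the input, and so is idea registration.
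\end{abstract}
\maketitle

\section{Introduction}

\subsection{Overview}
Owhadi \cite{Owhadi} showed that a ResNet with blocks in a reproducing kernel Hilbert space (RKHS), trained with a quadratic penalty, discretizes a least action principle, which he named idea registration. Its minimizers follow a Hamiltonian flow and are parameterized by an initial momentum. That momentum solves a nonconvex problem involving all the data, and the Hamiltonian equations do not say which one is selected. The question in the title of \cite{Owhadi} therefore has a concrete form that was left open: what shape does a trained network give to its data?

This paper answers that question for radial kernels and a linear readout, in the limit of vanishing regularization.
(1) The rescaled trajectories of the data converge to a tree, and the learned kernel converges, layer by layer, to the indicators of a nested family of partitions.
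(2) Every interior branching is at right angles.
(3) The trained blocks are asymptotic to sums of one kernel function per branch, whatever the sample size. This is a form of the sparsity observed in the experiments of \cite{Owhadi}.
(4) The tree is selected by the labels. The inputs, the class frequencies and the kernel do not enter the limit problem.
(5) The tree is explicit for balanced taxonomies. One-hot labels give a star, that is, neural collapse throughout the depth.
(6) Finding the tree is NP-hard, and this hardness passes to landmark matching and to idea registration.

The results concern global minimizers and near minimizers of the full nonlinear training problem. We do not linearize the network or treat its features as free variables.

\subsection{Structure of the paper}
Sec.~\ref{sec:main} states the convergence theorem and identifies the tree. Sec.~\ref{sec:action} proves convergence through a branched least action principle. Sec.~\ref{sec:further} treats landmark matching, unseen data and complexity. Sec.~\ref{sec:related} discusses related work and Sec.~\ref{sec:end} concludes. The appendix constructs networks that follow a given tree.

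\section{The tree limit of idea registration}\label{sec:main}

\subsection{The learning problem}
Let $d\ge2$ and let $\cH$ be the RKHS of vector fields on $\R^d$ with kernel $\gamma(x-x')I$. Write $\|\cdot\|$ for its norm and $|\cdot|$ for Euclidean and Frobenius norms. A family of vectors is identified with the matrix that has them as rows.

\begin{Condition}\label{cond:kernel}
Assume that $\gamma(x)=\int\cos(\omega\cdot x)\rho(\omega)\,d\omega$, where $\rho$ is an everywhere positive radial probability density with finite fourth moment.
\end{Condition}

This covers the Gaussian kernel $\gamma(x)=e^{-|x|^2/2}$ and the Mat\'ern kernels of smoothness greater than $2$. It implies that $\gamma(0)=1$, that $\gamma<1$ elsewhere, and that $\gamma$ and $\nabla\gamma$ vanish at infinity. Every $u\in\cH$ is $C^2$, with
\begin{equation}\label{eq:embed}
|u(x)|\le\|u\|,\qquad |Du(x)|+|D^2u(x)|\le c\|u\|.
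\end{equation}

Let $L\in\mathbb N\cup\{\infty\}$. Write $\tl=\lfloor tL\rfloor/L$, with $\tl=t$ if $L=\infty$. A \emph{network of depth $L$} is an element $v\in L^2([0,1],\cH)$ such that $v_t=v_{\tl}$. It acts by
\begin{equation}\label{eq:flow}
\dot\phi(x,t)=v_t\big(\phi(x,\tl)\big),\qquad \phi(x,0)=x,
\end{equation}
and its \emph{action} is $\int_0^1\|v_t\|^2dt$. For finite $L$, $\phi(\cdot,1)$ is the ResNet $(I+w_L)\circ\cdots\circ(I+w_1)$ with $w_s=v_{(s-1)/L}/L$, and the action is $L\sum_s\|w_s\|^2$.

The data consist of $M$ disjoint compact classes $\Omega_k\subset\R^d$, labels $Y=(y_1,\dots,y_M)$ in $\R^m$, and a measure $\mu_k$ on each $\Omega_k$.

\begin{Condition}\label{cond:data}
Assume that $d\ge\operatorname{rank}Y$ and that either
\begin{itemize}
\item[(a)] each $\Omega_k$ is a single point, or
\item[(b)] the labels are linearly independent, and $\bigcup_k\Omega_k$ is finite or lies in a hyperplane.
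\end{itemize}
\end{Condition}

Case (a) is a finite data set with arbitrary labels. Case (b) is classification. It allows classes of any geometry, since padding the inputs with a zero places them in a hyperplane. With a linear readout $W\in\R^{m\times d}$, the training objective of \cite{Owhadi} is
\begin{equation}\label{eq:J}
J(v,W)=\frac\nu2\int_0^1\|v_t\|^2dt+\lambda|W|^2+\sum_{k=1}^M\int|W\phi(x,1)-y_k|^2\,\mu_k(dx).
\end{equation}

\begin{Problem}\label{pb}
Describe the hidden layers $\phi(\cdot,t)$ of the minimizers of \eqref{eq:J} as $\nu\to0$.
\end{Problem}

Conditions \ref{cond:kernel} and \ref{cond:data} are assumed throughout. Limits are taken along a sequence $\nu\to0$ with $\lambda>0$, $\Omega_k$ and $Y$ fixed. The depth and the measures may vary along the sequence, provided that the masses $\mu_k(\Omega_k)$ stay in a compact subset of $(0,\infty)$. Thus the $\mu_k$ may be population measures, or empirical measures with any number of points. Set
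\[
T=(2\lambda/\nu)^{1/4},\qquad u=v/T,\qquad \bar W=TW .
\]
The features will turn out to have size $T$. The rescaled objective is
\begin{equation}\label{eq:Jbar}
\bar J:=\frac{T^2}{\lambda}J=\int_0^1\|u_t\|^2dt+|\bar W|^2+\frac{T^2}\lambda\sum_k\int\Big|\bar W\frac{\phi(x,1)}T-y_k\Big|^2\mu_k(dx).
\end{equation}

\subsection{Trees}
Let $\cU$ be the set of \emph{ultrametric matrices}: symmetric $M\times M$ matrices $C$ with entries in $[0,1]$, unit diagonal, and $C_{jk}\ge\min(C_{jl},C_{lk})$ for all $j,k,l$. For $t\in[0,1)$ the relation $C_{jk}>t$ is an equivalence. Write $\Pi_t$ for its $0$--$1$ matrix, and also for its set of blocks. These partitions become finer as $t$ increases, and $C=\int_0^1\Pi_t\,dt$ is positive semidefinite.

Given momenta $P=(p_1,\dots,p_M)$ in $\R^d$, the path of $(C,P)$ is
\begin{equation}\label{eq:tree}
q(t)=\int_0^t\Pi_sP\,ds,\qquad\text{that is,}\qquad q_j(t)=\sum_k\min(t,C_{jk})\,p_k .
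\end{equation}
We call a block $B\in\Pi_t$ a \emph{branch}. Its members share a position $q_B(t)$ and the velocity $p_B=\sum_{k\in B}p_k$. Note that $q(1)=CP$ and $\Tr(P^\top CP)=\int_0^1\sum_{B\in\Pi_t}|p_B|^2dt$. We call $(C,P)$ a \emph{tree} if $q_j(t)\ne q_k(t)$ whenever $C_{jk}<t\le1$. In that case $C_{jk}$ is the depth at which $j$ and $k$ separate. The limit problem is
\begin{equation}\label{eq:V}
V(Y):=\begin{cases}\text{Minimize}&\Tr(P^\top CP)+|W_0|^2\\
\text{over}&C\in\cU,\ P\in\R^{M\times d},\ W_0\in\R^{m\times d}\\
\text{subject to}&CPW_0^\top=Y.\end{cases}
\end{equation}
An \emph{optimal tree} is a minimizer $(C,P,W_0)$ for which $(C,P)$ is a tree. Optimal trees exist (Prop.~\ref{prop:tree}), and the branches that leave a branching point at a depth in $(0,1)$ have orthogonal velocities (Prop.~\ref{prop:angle}).

\subsection{Trained networks converge to trees}

\begin{Theorem}\label{thm:main}
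Let $\nu\to0$ with $T\le L\le\infty$. Then $\inf\bar J\to V(Y)$. Let $(v,W)$ be any sequence with $\bar J(v,W)\to V(Y)$, and let
\[
\Omega_k'=\{x\in\Omega_k: |W\phi(x,1)-y_k|\le T^{-1/2}\},
\]
so that $\mu_k(\Omega_k\setminus\Omega_k')=O(1/T)$. Every subsequence has a further subsequence along which, for some optimal tree $(C,P,W_0)$ with path $q$, we have $TW\to W_0$ and the following limits, uniformly over $x_k,x_k'\in\Omega_k'$.
\begin{enumerate}
\item The data follow the tree:
\[
\sup_{t\in[0,1]}\big|T^{-1}\phi(x_k,t)-q_k(t)\big|\to0 .
\]
\item The learned kernel becomes a partition at each depth: for all $j,k$,
\[
\int_{\{t:\,\dot q_j(t)\ne0\}}\Big|\gamma\big(\phi(x_j,\tl)-\phi(x_k',\tl)\big)-\mathbf 1_{t<C_{jk}}\Big|\,dt\to0 .
\]
In case (b) no branch is at rest, so the integral is over $[0,1]$.
\item The blocks use one kernel function per branch:
\[
\int_0^1\Big\|T^{-1}v_t-\sum_{B\in\Pi_t}\gamma\big(\cdot-\phi(x_{\min B},\tl)\big)p_B\Big\|^2dt\to0 .
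\]
\end{enumerate}
\end{Theorem}

The proof is in Sec.~\ref{sec:proof}. There is no rescaling in (2). Points on a moving branch travel a distance of order $T$, while their mutual distance tends to $0$ outside a vanishing fraction of the layers. In case (b), the learned kernel averaged over depth converges to the ultrametric matrix $C$.

\subsection{The labels select the tree}
Suppose that the labels are linearly independent and let $G=YY^\top$. For $\alpha\in\{\frac12,1\}$ and positive definite $C$, define
\begin{equation}\label{eq:Phi}
\Phi_\alpha(C)=\Tr\big[(C^{-1/2}GC^{-1/2})^{\alpha}\big]=\Tr\big[(G^{-1/2}CG^{-1/2})^{-\alpha}\big].
\end{equation}
Set $\Phi_\alpha(C)=\infty$ for singular $C$, and write $\Phi_\alpha^*(G)=\min_{\cU}\Phi_\alpha$.

\begin{Theorem}\label{thm:labels}
We have $V(Y)=2\Phi^*_{1/2}(G)$, and the matrices $C$ of optimal trees are the minimizers of $\Phi_{1/2}$ on $\cU$. Each of them determines $P$ up to an orthogonal map of $\R^d$. Furthermore:
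\begin{enumerate}
\item For Lebesgue almost every $G$, the minimizer $C$ is unique.
\item The star $C=I$ is optimal if and only if $G^{1/2}$ has no positive off-diagonal entry. It is then the only minimizer.
\item If $G^{1/3}=aC$ with $a>0$ and $C\in\cU$, then $C$ is the only minimizer, and the momenta $p_k$ are orthogonal with equal lengths.
\end{enumerate}
\end{Theorem}
\begin{proof}
The constraint in \eqref{eq:V} forces $C$ and $P$ to have rank $M$. Then $(C,P)$ is a tree, because for $t>C_{jk}$ the coefficient of $p_j$ in $q_j(t)-q_k(t)$ is $t-C_{jk}\neq0$. Let $Z=CP$ and $S=ZZ^\top$. Since $d\ge M$, $S$ can be any positive definite matrix. Minimizing over $W_0$ leaves
\begin{equation}\label{eq:CS}
\Tr(C^{-1}S)+\Tr(S^{-1}G)=2\Tr\tilde G^{1/2}+\big|\tilde S^{1/2}-\tilde S^{-1/2}\tilde G^{1/2}\big|^2,
\end{equation}
where $\tilde S=C^{-1/2}SC^{-1/2}$ and $\tilde G=C^{-1/2}GC^{-1/2}$. The minimum over $S$ is $2\Phi_{1/2}(C)$. It is attained only at $\tilde S=\tilde G^{1/2}$, that is, when
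\begin{equation}\label{eq:ricc}
SC^{-1}S=G .
\end{equation}
Finally, $S$ determines $Z$ up to an orthogonal map.

(1) The left side of \eqref{eq:CS} is affine in $G$. Hence $V$ is a concave function of $G$ and is differentiable almost everywhere. At a point of differentiability, every minimizer satisfies $S^{-1}=\nabla V(G)$, and $C=SG^{-1}S$ by \eqref{eq:ricc}.

For (2) and (3), the second expression in \eqref{eq:Phi} is the trace of a strictly convex function of $G^{-1/2}CG^{-1/2}$. So $\Phi_{1/2}$ is strictly convex on the positive definite cone, with gradient
\[
-\tfrac12\,G^{-1/2}(G^{-1/2}CG^{-1/2})^{-3/2}G^{-1/2}.
\]
At $I$ this is $-\frac12G^{1/2}$. For $C\in\cU$, the matrix $C-I$ has zero diagonal and nonnegative entries, and increasing a single symmetric pair of off-diagonal entries of $I$ gives an element of $\cU$. This proves (2). At $G^{1/3}/a$ the gradient is a multiple of $I$, and the trace is constant on $\cU$, so this matrix is the only minimizer. Then \eqref{eq:ricc} gives $S=a^{3/2}C^2$ and $PP^\top=a^{3/2}I$.
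\end{proof}

By (1) and Thm.~\ref{thm:main}, for almost every $G$ the inner products $T^{-2}\phi(x_j,s)\cdot\phi(x_k,t)$ converge along the whole sequence, and their limits depend only on $G$. By (3), every invertible ultrametric matrix occurs for some labels.

\begin{Example}\label{ex:balanced}
Let $\Pi^0,\dots,\Pi^h=I$ be successively finer partitions, all blocks of $\Pi^i$ having size $n_i$. Suppose that $G=\sum_ig_i\Pi^i$ with $g_i>0$, as when each label lists the ancestors of its class in a balanced taxonomy. The matrices $\Pi^i/n_i$ are nested orthogonal projections. With $\Lambda_i=\sum_{l\ge i}g_ln_l$ and $\Lambda_{h+1}=0$, it follows that
\[
G^{1/3}=\sum_{i=0}^h\frac{\Lambda_i^{1/3}-\Lambda_{i+1}^{1/3}}{n_i}\,\Pi^i .
\]
The network therefore passes through the levels of the taxonomy from coarse to fine, and spends at level $i$ a fraction of its depth proportional to the $i$th coefficient. For one-hot labels, $q_k(t)=tp_k$ with orthonormal $p_k$.
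\end{Example}

\subsection{Weak correlations and hierarchical clustering}
Let $\cU_0$ be the cone generated by $\cU-I$. Finding a closest point of $\cU_0$ to a given similarity matrix is the least squares hierarchical clustering problem \cite{Hartigan}.

\begin{Proposition}\label{prop:weak}
Let $G=I+\epsilon F$, where $F$ is symmetric with zero diagonal. There is a polynomial $b$ in $M$ and $|F|$ such that, for $0<\epsilon\le1/b$, every minimizer of $\Phi_\alpha$ on $\cU$ satisfies $|C-I|\le b\epsilon$, and, up to an error of at most $b\epsilon^3$,
\begin{equation}\label{eq:weak}
\Phi_\alpha^*(G)=M+\frac{\alpha(\alpha-1)}2\epsilon^2|F|^2+\frac{\alpha(\alpha+1)}2\epsilon^2\min_{U\in\cU_0}\Big(|U|^2-\frac{2\alpha}{\alpha+1}\Tr(UF)\Big).
\end{equation}
For optimal trees, every accumulation point of $(C-I)/\epsilon$ as $\epsilon\to0$ minimizes $|U-F/3|$ over $\cU_0$.
\end{Proposition}
\begin{proof}
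Assume $\epsilon|F|\le\frac12$ and let $D=G^{-1/2}(C-G)G^{-1/2}$, so that $\Phi_\alpha(C)=\Tr[(I+D)^{-\alpha}]$. Since $\Tr(C-G)=0$,
\begin{equation}\label{eq:trD}
\Tr D=\Tr\big[(G^{-1}-I)(C-G)\big].
\end{equation}
The eigenvalues of $I+D$ lie in $(0,2M]$, where $x^{-\alpha}\ge1-\alpha(x-1)+\frac38(2M)^{-3}(x-1)^2$. A minimizer satisfies $\Phi_\alpha(C)\le\Phi_\alpha(I)=\Tr G^\alpha\le M$. Hence $\frac38(2M)^{-3}|D|^2\le\alpha\Tr D\le2\epsilon|F||C-G|$. As $|D|\ge\frac23|C-G|$, this proves the bound on $C-I$.

Now let $C=I+\epsilon U$ with $U\in\cU_0$ of polynomially bounded norm. Taylor expansion and \eqref{eq:trD} give
\[
\Phi_\alpha(C)=M+\epsilon^2\Big(\alpha\Tr[F(U-F)]+\frac{\alpha(\alpha+1)}2|U-F|^2\Big)
\]
up to a polynomial multiple of $\epsilon^3$. Expanding the square yields the expression in \eqref{eq:weak}. Its minimizers satisfy $|U|\le|F|$, so for them $I+\epsilon U\in\cU$. This proves \eqref{eq:weak}, and the case $\alpha=\frac12$ gives the last claim.
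\end{proof}

In particular, if $F\in\cU_0$ encodes any taxonomy, balanced or not, then $(C-I)/\epsilon\to F/3$.

\section{Analysis through a branched least action principle}\label{sec:action}

\subsection{The limit action}
Let $q=(q_1,\dots,q_n)$ be an $H^1$ path in $(\R^d)^n$ with $q(0)=0$. A \emph{selection} for $q$ is a set of indices $R(t)$, measurable in $t$, that contains exactly one index for each occupied position. Define
\begin{equation}\label{eq:E}
\cA[q]=\int_0^1\sum_{k\in R(t)}|\dot q_k(t)|^2dt,\qquad E(Z)=\inf\{\cA[q]: q(0)=0,\ q(1)=Z\}.
\end{equation}
Two $H^1$ functions have the same derivative almost everywhere on the set where they agree. So $\cA$ does not depend on the selection, and it cannot increase when trajectories are deleted.

\begin{Proposition}\label{prop:tree}
The infimum $E(Z)$ is attained. Every minimizer is the path of a tree $(C,P)$ and has action $\Tr(P^\top CP)$. Moreover $\sqrt E$ is $1$-Lipschitz and
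\begin{equation}\label{eq:EC}
E(Z)=\min\{\Tr(P^\top CP): C\in\cU,\ CP=Z\}.
\end{equation}
Consequently $V(Y)=\min\{E(Z)+|W_0|^2:ZW_0^\top=Y\}$, and optimal trees exist.
\end{Proposition}
\begin{proof}
\emph{Existence.} Since $\int|\dot q_k|^2\le\cA[q]$ for each $k$, a minimizing sequence $q^i$ has a subsequence converging to some $q$, uniformly and weakly in $H^1$. Fix a selection $R$ for $q$. Let $\chi_i(t)=1$ if the points $q^i_k(t)$, $k\in R(t)$, are distinct, and $\chi_i(t)=0$ otherwise. Then $\chi_i\to1$ pointwise and $\cA[q^i]\ge\int\sum_{k\in R(t)}|\chi_i\dot q^i_k|^2$. As $\chi_i\dot q^i\to\dot q$ weakly, $q$ is a minimizer.

\emph{Minimizers have no loops.} Suppose that $q_j(t_0)=q_k(t_0)$ but that $q_j$ and $q_k$ differ at an earlier time. Let $\tau=\sup\{s\le t_0:q_j(s)\ne q_k(s)\}$ and $B=\{i:q_i(\tau)=q_j(\tau)\}$. Choose $h>0$ such that no member of $B$ meets a nonmember during $[\tau-h,\tau]$. The set
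\[
O=\{s\in(\tau-h,\tau):q_j(s)\ne q_k(s)\}
\]
is nonempty. Replace $q_i$ by $q_j$ on $[0,\tau]$ for all $i\in B$. The new path is admissible and occupies no new position. For $s\in O$ it no longer occupies $q_k(s)$. The action therefore drops by at least $\int_O|\dot q_k|^2$, so $\dot q_k=0$ a.e.\ on $O$. By symmetry $\dot q_j=0$ a.e.\ on $O$. Hence $q_j-q_k$ has zero derivative a.e.\ on $(\tau-h,\tau)$. It vanishes at $\tau$, so $O$ is empty, a contradiction.

\emph{Momenta.} It follows that $C_{jk}=\max\{t:q_j(t)=q_k(t)\}$ defines an element of $\cU$, and that $q_j(t)=q_k(t)$ exactly when $t\le C_{jk}$. The velocity is constant on the blocks of $\Pi_t$. So $\dot q=\Pi_t\tilde P_t$ for some $\tilde P\in L^2$, and $\cA[q]=\int\Tr(\tilde P_t^\top\Pi_t\tilde P_t)\,dt$. The range of $C$ contains that of each $\Pi_t$, so $Z=CP$ for some $P$. Since $\int\Pi_t(\tilde P_t-P)\,dt=0$,
\[
\cA[q]=\Tr(P^\top CP)+\int_0^1\big|\Pi_t^{1/2}(\tilde P_t-P)\big|^2dt .
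\]
For any pair $(C,P)$, the path \eqref{eq:tree} has action at most $\Tr(P^\top CP)$. Thus the last integral vanishes and $\dot q=\Pi_tP$. This also proves \eqref{eq:EC}.

Finally, run a minimizer for $Z$ during $[0,\theta]$ and then move straight to $Z'$. This gives $E(Z')\le E(Z)/\theta+|Z-Z'|^2/(1-\theta)$, and optimizing $\theta$ proves the Lipschitz bound. The constraint $ZW_0^\top=Y$ is feasible since $d\ge\operatorname{rank}Y$. The minimum is attained since $E$ is continuous and $E(Z)\ge\max_k|z_k|^2$.
\end{proof}

\subsection{Branches split at right angles}

\begin{Proposition}\label{prop:angle}
Let $(C,P)$ be a tree whose path minimizes \eqref{eq:E}. If a branch $B$ splits into $B_1,\dots,B_r$ at a depth $\tau\in(0,1)$, then $p_{B_a}\cdot p_{B_b}=0$ for $a\ne b$. Distinct branches at depth $0$ satisfy $p_{B_a}\cdot p_{B_b}\le0$.
\end{Proposition}
\begin{proof}
Fix $h>0$ smaller than the distance from $\tau$ to all other branching depths and endpoints. Charging each branch separately bounds the action of a modified path from above, with equality for the original path.

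First let $B_a$ and $B_b$ travel together during $[\tau,\tau+s]$ with velocity $w=p_{B_a}+p_{B_b}$, and then move straight to their original positions at time $\tau+h$. Their cost is
\[
s|w|^2+\frac{|hp_{B_a}-sw|^2+|hp_{B_b}-sw|^2}{h-s}.
\]
Its derivative at $s=0$ is $-2p_{B_a}\cdot p_{B_b}$, so $p_{B_a}\cdot p_{B_b}\le0$. This argument also applies at $\tau=0$.

If $\tau>0$, let $B$ instead reach the same branching point at time $\tau-s$. The cost on $[\tau-h,\tau+h]$ is $h^2|p_B|^2/(h-s)+h^2\sum_a|p_{B_a}|^2/(h+s)$. Its derivative at $s=0$ is $\sum_{a\ne b}p_{B_a}\cdot p_{B_b}$, which must be nonnegative. All terms are nonpositive, so they all vanish.
\end{proof}

\subsection{From the kernel action to the branched action}

\begin{Lemma}\label{lem:lower}
Let $T,L\to\infty$ and let $v=Tu$ be networks with $\int\|u_t\|^2dt$ bounded. Let $x_1,\dots,x_n$ be bounded inputs, which may depend on $T$. Along a subsequence, the paths $\phi(x_k,\cdot)/T$ converge uniformly to an $H^1$ path $q$ with $q(0)=0$. For every selection $R$ for $q$, the fields $\sigma_t=\sum_{k\in R(t)}\gamma(\cdot-\phi(x_k,\tl))\,\dot q_k(t)$ then satisfy
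\begin{equation}\label{eq:key}
\int_0^1\|u_t\|^2dt=\cA[q]+\int_0^1\|u_t-\sigma_t\|^2dt+o(1).
\end{equation}
\end{Lemma}
\begin{proof}
By \eqref{eq:embed} the rescaled paths are bounded in $H^1$, so a subsequence converges uniformly and weakly in $H^1$. The reproducing property and \eqref{eq:flow} give
\[
\int_0^1\langle u_t,\sigma_t\rangle\,dt=\int_0^1\sum_{k\in R(t)}\frac{\dot\phi(x_k,t)}T\cdot\dot q_k(t)\,dt\to\cA[q].
\]
Also $\|\sigma_t\|^2=\sum_{j,k\in R(t)}\gamma(\phi(x_j,\tl)-\phi(x_k,\tl))\,\dot q_j\cdot\dot q_k$. For distinct $j,k\in R(t)$ the argument of $\gamma$ tends to infinity. By dominated convergence $\int\|\sigma_t\|^2dt\to\cA[q]$. Expanding $\|u_t-\sigma_t\|^2$ gives \eqref{eq:key}.
\end{proof}

The matching upper bound is proved in the appendix.

\begin{Lemma}\label{lem:upper}
Let $(C,P)$ be a tree, $Z=CP$ and $\epsilon>0$. As $T\to\infty$ with $L\ge T$, there are eventually networks of depth $L$ such that
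\[
T^{-2}\int_0^1\|v_t\|^2dt\le\Tr(P^\top CP)+\epsilon\qquad\text{and}\qquad\max_k\sup_{x\in\Omega_k}|\phi(x,1)-Tz_k|\le\epsilon .
\]
\end{Lemma}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Apply Lem.~\ref{lem:upper} to an optimal tree and take $\bar W=W_0$. The last term of \eqref{eq:Jbar} is then $O(\epsilon^2)$, so $\limsup\,(\inf\bar J)\le V(Y)$.

Let $(v,W)$ satisfy $\limsup\bar J\le V(Y)$. Markov's inequality gives $\mu_k(\Omega_k\setminus\Omega'_k)=O(1/T)$, so we can pick $x_k\in\Omega_k'$. From any subsequence, extract a further one along which $\bar W\to W_0$ and Lem.~\ref{lem:lower} applies, with limit $q$. Then $W_0q_k(1)=y_k$, and
\begin{align*}
V(Y)-|W_0|^2\le E(q(1))\le\cA[q]&\le\liminf\int\|u_t\|^2dt\\
&\le\limsup\int\|u_t\|^2dt\le V(Y)-|W_0|^2 .
\end{align*}
All these are equalities. Hence $\inf\bar J\to V(Y)$, the last term of \eqref{eq:Jbar} tends to $0$, $q$ is the path of an optimal tree $(C,P,W_0)$, and
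\begin{equation}\label{eq:energy}
\int_0^1\|u_t\|^2dt\to\cA[q].
\end{equation}

This proves (1) in case (a). In case (b), $C$ and $P$ have rank $M$. So every $p_B$ is nonzero, and $\Pi_t=I$ for $t$ near $1$. Suppose that (1) fails. Along a further subsequence there are then $k$ and $x_0\in\Omega_k'$ whose rescaled trajectory converges to some $q_0\ne q_k$, with $W_0q_0(1)=y_k$. Let $\hat q=(q_0,q_1,\dots,q_M)$. By Lem.~\ref{lem:lower} and \eqref{eq:energy},
\[
\cA[\hat q]\le\cA[q]=E(q(1))\le E(\hat q(1)).
\]
So $\hat q$ is a minimizer, and $q_0(1)\ne q_k(1)$ by Prop.~\ref{prop:tree}. Near $t=1$, the trajectory $q_k$ is therefore alone in $\hat q$ and has velocity $p_k\ne0$. Deleting it strictly lowers the action. The remaining $M$ trajectories, with $q_0$ in place of $q_k$, still satisfy the constraint with the readout $W_0$. This contradicts optimality and proves (1).

By (1), every sequence of choices $x_k,x'_k\in\Omega_k'$ has the same limit trajectories. It suffices to prove (2) and (3) for each such sequence. Claim (3) follows from \eqref{eq:key} and \eqref{eq:energy}, with the selection $R(t)=\{\min B:B\in\Pi_t\}$.

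For (2), the part $t>C_{jk}$ follows from (1) and the decay of $\gamma$. For the rest, apply Lem.~\ref{lem:lower} to the $2M$ inputs $x_l,x'_l$, whose limit path has action $\cA[q]$. Take two selections that differ only in that, for $t<C_{jk}$, one represents the branch of $j$ by $x_j$ and the other by $x'_k$. The corresponding fields $\sigma,\sigma'$ are both asymptotic to $u$. Hence
\[
\int_0^{C_{jk}}2\Big(1-\gamma\big(\phi(x_j,\tl)-\phi(x'_k,\tl)\big)\Big)|\dot q_j(t)|^2dt=\int_0^1\|\sigma_t-\sigma'_t\|^2dt\to0 .
\]
Since $\dot q_j$ takes finitely many values, (2) follows.\qed

\section{Further results}\label{sec:further}

\subsection{The large-scale geometry of landmark matching}
For configurations $X,X'$ of $M$ distinct points, the geodesic distance of landmark matching \cite{JoshiMiller,MMM} is defined, with $L=\infty$, by
\[
\dist(X,X')^2=\inf\Big\{\int_0^1\|v_t\|^2dt:\ \phi(x_k,1)=x_k'\text{ for all }k\Big\}.
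\]

\begin{Corollary}\label{cor:landmark}
Let $X$ and $Z$ be configurations of distinct points. As $T\to\infty$, we have $\dist(X,TZ)^2/T^2\to E(Z)$. Minimizing geodesics divided by $T$ converge, along subsequences, to paths of trees that minimize \eqref{eq:E}.
\end{Corollary}
\begin{proof}
Lem.~\ref{lem:upper} brings each $x_k$ within $\epsilon$ of $Tz_k$. These targets are far apart, so by Lem.~\ref{lem:interp} reaching them exactly adds $O(1)$ to the distance. The lower bound and the convergence follow from Lem.~\ref{lem:lower} and Prop.~\ref{prop:tree}.
\end{proof}

\subsection{Unseen data}
For the Gaussian kernel, a sample size polynomial in $T$ and $L$ suffices for the tree to describe new inputs.

\begin{Corollary}
Consider the Gaussian kernel in case (b), with fixed probability measures $\mu_k$. Train on the empirical measures of $N$ independent draws from each $\mu_k$, to within $o(1)$ of the infimum of $\bar J$. Suppose that $T\le L\le e^T$ and $N/(LT^{2d+5})\to\infty$. Then the population value of $\bar J$ tends to $V(Y)$ in probability. Thus Thm.~\ref{thm:main} applies to the population measures along every subsequence on which this convergence is almost sure.
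\end{Corollary}
\begin{proof}
Lem.~\ref{lem:upper} does not involve the sample, so the training value is at most $V(Y)+o(1)$. We may therefore restrict attention to networks with $\int\|u_t\|^2dt+|\bar W|^2\le V(Y)+1$. For these, the trajectories stay in a ball of radius $cT$, the losses are bounded, and $\|u_t\|\le c\sqrt L$. Let $c'$ be a large constant. By Gronwall's inequality, changing each $u_t$ by $e^{-c'T}$ on the ball of radius $cT+1$, and $\bar W$ by $T^{-3}$, changes each loss by $O(T^{-3})$.

The functions $e^{-|x|^2/2}x^\beta/\sqrt{\beta!}$, $\beta\in\mathbb N^d$, form an orthonormal basis of the scalar RKHS. For $n\ge e^2|x|^2$, the sum of their squares over total degrees above $n$ is a Poisson tail, at most $e^{-n}$. Truncating at $n=O(T^2)$ and rounding the $O(T^{2d})$ coefficients of each layer gives a net of cardinality $\exp(O(LT^{2d+1}))$. By Hoeffding's inequality and a union bound, the empirical and population losses differ uniformly by $O_P(\sqrt{LT^{2d+1}/N})+O(T^{-3})=o_P(T^{-2})$. The population value is thus at most $V(Y)+o_P(1)$. It is at least $V(Y)-o(1)$ by Thm.~\ref{thm:main}.
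\end{proof}

\subsection{Landmark matching and idea registration are NP-hard}
Here $\gamma$ is Gaussian and $L=\infty$. We need a lower bound that is explicit in $M$.

\begin{Lemma}\label{lem:prune}
Let $|x_k|\le1$, $v=Tu$ and $z_k=\phi(x_k,1)/T$. For every $r>0$,
\[
\sqrt{E(Z)}\le\Big((1+Me^{-r^2/2})\int_0^1\|u_t\|^2dt\Big)^{1/2}+\frac{\sqrt M(Mr+1)}T .
\]
\end{Lemma}
\begin{proof}
Let $Q_k=\phi(x_k,\cdot)$. Run time backward from $1$, starting with every index active and following itself. Whenever two active trajectories are at distance at most $r$, deactivate one and hand its followers to the other. This happens at most $M-1$ times. Let $i_k(t)$ be the index followed by $k$ at time $t$, and set $q_k(t)=T^{-1}\int_0^t\dot Q_{i_k(s)}(s)\,ds$. Each switch moves the followed position by at most $r$, so $|q_k(1)-z_k|\le(Mr+1)/T$.

If $i_j(t)=i_k(t)$, the same holds at all earlier times, so $q_j(t)=q_k(t)$. Therefore $\cA[q]\le\int\sum_{i\text{ active}}|u_t(Q_i(t))|^2dt$. At almost every time the active points are more than $r$ apart. Their kernel matrix then has operator norm at most $1+Me^{-r^2/2}$, so the integrand is at most $(1+Me^{-r^2/2})\|u_t\|^2$. The Lipschitz bound on $\sqrt E$ concludes the proof.
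\end{proof}

\begin{Theorem}\label{thm:hard}
There is a constant $c$ such that it is NP-hard to compute either of the following with relative error $M^{-c}$:
\begin{enumerate}
\item the distance $\dist(X,X')$ between two configurations of $M$ landmarks in $\R^{2M}$;
\item the infimum of \eqref{eq:J} for $M$ labeled points in $\R^{2M}$, with $\lambda=1$ and a given $\nu$.
\end{enumerate}
This holds for rational data with numerators and denominators at most $M^c$ in absolute value.
\end{Theorem}
\begin{proof}
Given a graph on $M\ge2$ vertices, let $\mathrm{opt}$ be the largest number of edges that lie inside the parts of a partition of the vertices into cliques. Computing $\mathrm{opt}$ is the cluster deletion problem, which is NP-hard \cite{SST}. Take $\alpha=1$ for (1) and $\alpha=\frac12$ for (2). Let $F'$ have zero diagonal, entries $1$ on edges and entries $-M^2$ on nonedges, and let $F=\frac{\alpha+1}\alpha F'$. Let $G=I+\epsilon F$ with $\epsilon=M^{-a}$, for a large fixed integer $a$. Below, $\poly$ denotes polynomials in $M$ that do not depend on $a$.

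\emph{The tree problem encodes $\mathrm{opt}$.} For $U\in\cU_0$,
\[
|U|^2-2\Tr(UF')=2\int_0^\infty\sum_{j\ne k}(t-F'_{jk})\mathbf 1_{U_{jk}>t}\,dt .
\]
The sum runs over ordered pairs inside the blocks of a partition. A block that contains a nonedge contributes at least $2M^2-M^2>0$. A clique with $l$ edges contributes $2l(t-1)$. The sum is thus at least $-2\,\mathrm{opt}\,(1-t)_+$, and the whole expression is at least $-2\,\mathrm{opt}$. Equality holds when $I+U$ is the matrix of an optimal partition. By Prop.~\ref{prop:weak},
\begin{equation}\label{eq:opt}
\Phi^*_\alpha(G)=M+\tfrac12\alpha(\alpha-1)\epsilon^2|F|^2-\alpha(\alpha+1)\epsilon^2\,\mathrm{opt}+O(\poly\,\epsilon^3).
\end{equation}

\emph{The instances.} Let $Y$ be the Taylor polynomial of degree $3$ in $\epsilon$ of $G^{1/2}$, so that $|YY^\top-G|\le\poly\,\epsilon^4$. Since $\Phi_\alpha(C)$ is monotone and homogeneous in $G$, a perturbation of $G$ of this size multiplies it by $1+O(\poly\,\epsilon^4)$, uniformly in $C$. Let $T=\epsilon^{-9}$ and $x_k=(0,\epsilon^2e_k)\in\R^M\times\R^M$, where $(e_k)$ is the standard basis. For (1), take $x'_k=(Ty_k,\epsilon^2e_k)$. For (2), take $\mu_k=\delta_{x_k}$, labels $y_k$ and $\nu=2/T^4$. We claim that, respectively,
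\begin{equation}\label{eq:claim}
\frac{\dist(X,X')^2}{T^2}=\Phi_1^*(G)+O(\poly\,\epsilon^4),\qquad \inf\bar J=2\Phi^*_{1/2}(G)+O(\poly\,\epsilon^4).
\end{equation}
For $a$ large, \eqref{eq:opt} and \eqref{eq:claim} show that a relative error $\epsilon^3$ determines the integer $\mathrm{opt}$. It remains to prove \eqref{eq:claim}.

\emph{Upper bound.} Let $C$ attain $\Phi^*_\alpha(G)$. For (1) let $Z=Y$. For (2) let $Z=S^{1/2}$, where $S$ solves \eqref{eq:ricc} with right side $YY^\top$. Both $C$ and $Z$ are within $\poly\,\epsilon$ of $I$, so $P=C^{-1}Z$ has singular values in $[\frac12,2]$. The path \eqref{eq:tree} therefore satisfies $|q_j(t)-q_k(t)|\ge(t-C_{jk})/2$.

Move the landmarks along $(Tq_k(t),\epsilon^2e_k)$. Their kernel matrix is
\[
\Gamma_t=(1-\beta)I+\beta K_t,\qquad \beta=e^{-\epsilon^4},\qquad (K_t)_{jk}=e^{-T^2|q_j(t)-q_k(t)|^2/2},
\]
and the field of least norm that does so has $\|u_t\|^2=\Tr(P^\top\Pi_t\Gamma_t^{-1}\Pi_tP)$. Since $\Gamma_t\succeq(1-\beta)I$, this is always at most $\poly\,\epsilon^{-4}$. Outside the intervals $[C_{jk},C_{jk}+\epsilon^8]$ we have $|K_t-\Pi_t|\le Me^{-1/(8\epsilon^2)}\le1-\beta$. There $\Gamma_t\succeq\beta\Pi_t$, and so $\|u_t\|^2\le\beta^{-1}\Tr(P^\top\Pi_tP)$. Hence
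\[
\int_0^1\|u_t\|^2dt\le\Tr(P^\top CP)+\poly\,\epsilon^4 .
\]
For (2), take $\bar W=(W_0,0)$ with $ZW_0^\top=Y$, which has zero loss, and use \eqref{eq:CS}. This gives both upper bounds.

\emph{Lower bound.} We may assume that the rescaled objective is at most $2M+1$. Lem.~\ref{lem:prune} with $r=1/\epsilon$ gives $\int\|u_t\|^2dt\ge E(Z)-\poly\,\epsilon^8$, where now $z_k=\phi(x_k,1)/T$. For (1), $Z$ is within $\sqrt M/T$ of $(Y,0)$, and $E((Y,0))=\Phi_1^*(YY^\top)$ by \eqref{eq:EC}. For (2), the outputs $Y'=Z\bar W^\top$ are within $\sqrt{2M+1}/T$ of $Y$, and $E(Z)+|\bar W|^2\ge V(Y')=2\Phi^*_{1/2}(Y'Y'^\top)$. The perturbation bound above completes the proof of \eqref{eq:claim}.
\end{proof}

\section{Related work}\label{sec:related}

\subsection{Idea registration and landmark matching}
The objective \eqref{eq:J} is taken from \cite{Owhadi}. It builds on landmark matching \cite{JoshiMiller} and is close to Younes' diffeomorphic learning \cite{Younes}. The nearest precedent for our trees is the observation of Micheli, Michor and Mumford \cite{MMM} that two landmarks moving in the same direction tend to ``carpool''. Cor.~\ref{cor:landmark} turns that observation into a limit theorem for any number of landmarks. Prop.~\ref{prop:angle} implies that $\sum_{B\in\Pi_t}|p_B|^2$ is constant in $t$, which is the limit form of the energy conservation in \cite{Owhadi}. We know of no earlier hardness result for the landmark distance.

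\subsection{Branched transport and ultrametrics}
Costs that reward shared travel are the subject of branched transport \cite{BCM,BBS}, and the rerouting step in Prop.~\ref{prop:tree} adapts the usual exclusion of loops in that theory. Our cost is quadratic in the velocities and couples the branches through a common clock, which produces right angles where the Steiner problem has angles of $120^\circ$. Actions of the type \eqref{eq:E} occur in the large deviations of coalescing Brownian motions \cite{DO}. The form $\Tr(Z^\top C^{-1}Z)$ occurs in Brownian models of evolution \cite{Felsenstein}. Fitting an ultrametric is known to be NP-hard \cite{KM}, and the first step in the proof of Thm.~\ref{thm:hard} is a reduction of that classical kind. The new step is its transfer to geodesics and to training.

\subsection{Neural collapse and hidden representations}
Neural collapse was discovered in \cite{PHD}. S\'uken\'ik, Lampert and Mondelli \cite{SLM} prove it at the last layer for global minimizers of deep regularized ResNets and transformers with layer normalization. Intermediate layers have been studied under a geodesic assumption \cite{WGZ}, for deep linear networks \cite{Gawade}, and through Hamiltonian mechanics for leaky ResNets \cite{JK}. Those architectures differ from ours. For kernel blocks, Thm.~\ref{thm:main} identifies the limit at all depths and shows that neural collapse is the simplest member of a family of trees.

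Coarse-to-fine organization across layers has been observed in convolutional networks \cite{Bilal}, and orthogonality between levels of a hierarchy in language models \cite{Park}. Saxe, McClelland and Ganguli \cite{Saxe} derive hierarchical differentiation over training time in linear networks, for labels similar to those of Example~\ref{ex:balanced}. The conjecture that networks trained on different modalities approach a common representation is due to Huh et al.\ \cite{Huh}. It is proved for a class of deep linear networks in \cite{ZC}; see \cite{BL,Shi} for later work. Thm.~\ref{thm:labels}(1) gives a supervised version for nonlinear networks with shared labels.

\section{The shape of ideas}\label{sec:end}
A radial kernel moves a tight cluster for the price of one point. A network that minimizes its action exploits this by carrying related classes together and separating them in stages. A hierarchy results even when the labels were not generated by one.

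The scope of this conclusion is the following. It concerns the limit $\nu\to0$ and near minimizers of the objective, and makes no claim about the outcome of gradient descent. The decay of the kernel is used essentially, so ReLU blocks are not covered. The work of sorting the inputs into classes takes a vanishing share of the action and is not described by the limit. Finally, Thm.~\ref{thm:hard} leaves open the complexity of landmark matching in dimensions two and three.

\appendix
\section{Networks that follow a given tree}

\subsection{Interpolation}

\begin{Lemma}\label{lem:interp}
(1) $\cH$ is dense in the $C^1$ vector fields on every closed ball. In particular, values and first derivatives at finitely many distinct points can be interpolated in $\cH$.

(2) For $\eta>0$ there is $c_\eta$ such that any values $b=(b_1,\dots,b_M)$, at any $M$ points with mutual distances at least $\eta$, are interpolated by a field of norm at most $c_\eta|b|$.
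\end{Lemma}
\begin{proof}
(1) Argue componentwise. A continuous functional that annihilates all translates of $\gamma$ defines a compactly supported distribution $\Lambda$ with $\hat\Lambda\rho=0$. Since $\rho>0$, it is zero.

(2) We need a lower bound on the least eigenvalue of $(\gamma(x_j-x_k))_{j,k}$. From any sequence of such configurations, extract one along which each $x_j-x_k$ converges or tends to infinity. The matrices converge to a block diagonal matrix. Its blocks are kernel matrices of distinct points, which are positive definite by (1).
\end{proof}

\subsection{Gathering the classes}

\begin{Lemma}\label{lem:gather}
Let $a_1,\dots,a_M$ be distinct points and $r>0$. For all large $L$, including $L=\infty$, there is a network that maps each $\Omega_k$ into the ball of radius $r$ about $a_k$, with action bounded independently of $L$.
\end{Lemma}
\begin{proof}
We first achieve radius $r/2$ with a field that is smooth and compactly supported in space and piecewise continuous in time. Since $d\ge2$, any two configurations of finitely many distinct points are joined by smooth collision-free paths, and cutoff functions extend their velocities to such a field. This settles the case of finite classes.

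Otherwise, choose coordinates $(x',x_d)$ in which the classes lie in $\{x_d=0\}$, and a smooth $g(x')$ equal to $k$ on $\Omega_k$. The time-one flow of $(0,g(x'))$ lifts $\Omega_k$ to height $k$. The flow of $(-x',0)$ then brings it as close as we wish to $(0,k)$. Finally, carry the points $(0,k)$ to the $a_k$ as above. All these fields can be cut off outside a large ball.

By Lem.~\ref{lem:interp}(1), the field can be approximated uniformly on a larger ball by a step function $t\mapsto v_t\in\cH$. Gronwall's inequality and the convergence of Euler's scheme show that the networks $t\mapsto v_{\tl}$ have the required property.
\end{proof}

\subsection{Proof of Lemma \ref{lem:upper}}
We place the classes of a branch on a small sphere about its center. A single radial kernel function then gives them all the same velocity while keeping them apart. The shear of this field may stretch a class exponentially, at a rate proportional to the radius of the sphere, and we compensate by contracting each class beforehand.

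Fix $r_0\in(0,1]$ such that $\gamma\ge\frac12$ on the closed ball of radius $r_0$. If $C_{jk}<1$, then $q_j(t)-q_k(t)=(t-C_{jk})b_{jk}$ just after $C_{jk}$, with $b_{jk}\ne0$. Since $d\ge2$, we can choose distinct unit vectors $\xi_1,\dots,\xi_M$ such that no $\xi_j-\xi_k$ is parallel to $b_{jk}$. Let $a_k=r_0\xi_k$. Take $w\in\cH$ with $w(a_k)=0$ and $Dw(a_k)=-I$, and $r_1\in(0,1]$ such that $|w(a_k+h)+h|\le|h|/2$ for $|h|\le r_1$. These choices, and the constant $c$ below, do not depend on the small parameters $\theta$ and $\eta<r_0$.

The network has three stages, of depths $L_1=L_2=\lceil\theta L\rceil$ and $L_3=L-2L_1$. If $L=\infty$, they occupy the fractions $\theta,\theta,1-2\theta$ of the depth. We describe each stage on its own unit time interval. Its contribution to the total action is its own action divided by its fraction of the depth.

\emph{Stage 1.} By Lem.~\ref{lem:gather}, bring each $\Omega_k$ within $r_1$ of $a_k$, with action $O(1)$.

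\emph{Stage 2.} Use the time-independent field $\theta Tw$, whose action is $\theta^2T^2\|w\|^2$. For finite $L$, the step $s=\theta T/L_2$ is at most $1$ because $L\ge T$. Each layer therefore multiplies the distance to $a_k$ by at most $1-s/2$. So each class ends within $e^{-\theta T/2}$ of $a_k$. The same bound holds for $L=\infty$.

\emph{Stage 3.} Let $r(t)=\max(\eta,r_0-t/\eta)$ and
\[
Q_k(t)=Tq_k(t)+r(t)\xi_k,\qquad\text{so that}\qquad Q_k(0)=a_k,\quad Q_k(1)=Tz_k+\eta\xi_k .
\]
For large $T$, the mutual distances of the $Q_k(t)$ are at least a fixed multiple of $\eta$. For $t\le C_{jk}$ this is clear. Just after $C_{jk}$ it follows by projecting orthogonally to $b_{jk}$. At later times $|q_j-q_k|$ is bounded below.

Let $\tl$ refer to the depth $L_3$, and set $b_k(t)=L_3\big(Q_k(\tl+1/L_3)-Q_k(\tl)\big)/T$, or $b_k=\dot Q_k/T$ if $L=\infty$. These velocities are bounded and converge a.e.\ to $\dot q_k$. Write $\gamma_r$ for the value of $\gamma$ on the sphere of radius $r$, and define
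\[
u_t=\frac1{\gamma_{r(\tl)}}\sum_{B\in\Pi_{\tl}}\gamma\big(\cdot-Tq_B(\tl)\big)\,p_B+\delta_t ,
\]
where $\delta_t$ is the field of least norm for which $u_t(Q_k(\tl))=b_k(t)$ for all $k$. Under the network $Tu$, the trajectory of $a_k$ agrees with $Q_k$ at every layer. By Lem.~\ref{lem:interp}(2), $\|u_t\|$ is bounded uniformly in $t$ and $T$, for fixed $\eta$.

For a.e.\ $t$, the distances between distinct branches tend to infinity. The first term of $u_t$, evaluated at $Q_k(\tl)$, then tends to $\dot q_k(t)$, so $\|\delta_t\|\to0$. Using $\nabla\gamma(0)=0$, we obtain
\[
\|u_t\|^2\to\gamma_{r(t)}^{-2}\sum_{B\in\Pi_t}|p_B|^2,\qquad\limsup\big|Du_t(Q_k(\tl))\big|\le c\,r(t).
\]
Since $r(t)=\eta$ for $t\ge\eta$ and $\gamma_{r(t)}\ge\frac12$, the uniform bound on $\|u_t\|$ allows us to integrate:
\begin{equation}\label{eq:stage3}
\limsup\int_0^1\|u_t\|^2dt\le\Tr(P^\top CP)+c\eta,\qquad\limsup\int_0^1\big|Du_t(Q_k(\tl))\big|\,dt\le c\eta .
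\end{equation}
Let $h(t)$ be the difference between the trajectory of a point of class $k$ and that of $a_k$. By \eqref{eq:embed},
\[
|\dot h(t)|\le T\Big(\big|Du_t(Q_k(\tl))\big|+c\|u_t\|\,|h(\tl)|\Big)|h(\tl)| .
\]
As long as $|h|\le1/T$, Gronwall's inequality and \eqref{eq:stage3} give $|h(t)|\le\exp(-\theta T/2+c\eta T+o(T))$. Choose $\eta$ with $c\eta\le\theta/4$. The bound is then $o(1/T)$, so it holds on all of $[0,1]$.

The whole network thus maps $\Omega_k$ within $\eta+o(1)$ of $Tz_k$, and
\[
\limsup\,T^{-2}\int_0^1\|v_t\|^2dt\le\theta\|w\|^2+\frac{\Tr(P^\top CP)+c\eta}{1-2\theta}.
\]
Taking $\theta$ small, and then $\eta$ small, proves the lemma.\qed

\end{document}
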